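# The Size of Monotone Affine Transformations for a Multiple Depot, Multiple Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Oberlin, Rathinam and Darbha transform a routing problem with $m$ depots and $n$ targets into a single Asymmetric Traveling Salesman Problem on $n+2m$ vertices. They assume that the costs satisfy the triangle inequality and that salesmen may stay idle. This paper determines the price of dropping either assumption, for exact transformations in which each new cost is a constant plus a nonnegative combination of the given costs. For fixed $\varepsilon>0$ and $m\le n^{1/2-\varepsilon}$, the smallest such transformation has $\Theta(nm)$ vertices. Copying every target once for each salesman is therefore optimal up to a constant factor in this range. For $\sqrt n\le m\le n/4$, the smallest has $n^{3/2\pm o(1)}$ vertices.**

***Index Terms*— Traveling salesman, Multiple Depot Routing, transformations, lower bounds.**

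## I. Introduction

Consider $m$ salesmen at distinct depots $V_1,\dots,V_m$, and $n$ targets $V_{m+1},\dots,V_{m+n}$. Let $E$ be the set of directed edges between distinct vertices, with possibly asymmetric costs $C:E\to\mathbb R_+$. A *solution* of the Multiple Depot, Multiple Traveling Salesman Problem (**MDMTSP**) is a union $F\subseteq E$ of vertex-disjoint directed cycles such that

- every target lies on a cycle, and
- every cycle contains exactly one depot.

The aim is to minimize the total cost. A solution is *full* if it uses all $m$ depots.

Under the triangle inequality, Oberlin, Rathinam and Darbha [1] convert this problem into an Asymmetric Traveling Salesman Problem (ATSP) on $n+2m$ vertices. Their ATSP allows a salesman to finish at the wrong depot. They repair this by shortcutting depots, which may leave salesmen idle. The repair is unavailable in two variants:

- the **non-metric** variant, in which the costs are arbitrary;
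- the **no-idle** variant, in which the triangle inequality holds but the solution must be full.

Both variants can be transformed by giving each salesman his own copy of every target [5], [6]. For the 20 vehicles and 400 targets tested in [1], this raises the number of vertices from 440 to 8040. We ask whether growth by a factor of order $m$ is necessary.

A *monotone affine transformation of size $N$* is a complete digraph on $N$ vertices in which each arc $f$ has cost
$$C_T(f)=b_f+\sum_{e\in E}A_{f,e}\,C(e),\qquad b_f\in\mathbb R,\quad A_{f,e}\ge0. \tag{1}$$
We reserve the words *arc* and *tour* for the arcs and Hamiltonian cycles of this digraph. The transformation is *exact* if $C^{opt}_{atsp}-C^{opt}_{mdmtsp}$ is the same for all instances of the variant with costs in $[0,3]$. Scaling the costs to a bounded range lets a penalty such as the $M$ of [1] be a constant. The definition allows costs to be copied, split, added together and shifted, and it allows any auxiliary vertices.

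Let $N^*(n,m)$ be the least size of an exact monotone affine transformation. For either variant, every $\varepsilon>0$ and all $1\le m\le n/4$, we prove
$$c_\varepsilon\, n\min\{m,\,n^{1/2-\varepsilon}\}\ \le\ N^*(n,m)\ \le\ \min\{m(n+2),\ O(n^{3/2}\log n)\}, \tag{2}$$
with $c_\varepsilon>0$. The lower bound is the contribution of this paper. The upper bounds use standard constructions and show how sharp it is.

### A. Literature Review

Bellmore and Hong [2] transform the single depot problem, and Rao [3] treats two depots. GuoXing [4] treats many depots when a salesman need not return to his own. The transformation with one copy of each target per vehicle was given for heterogeneous vehicles in [5], and rests on that of Noon and Bean [6]. We know of no published superlinear lower bound for the two variants above. Grochow [7] proves lower bounds for monotone projections through extension complexity. That method uses a small linear description of the target problem, which the ATSP lacks.

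Our proof borrows several ideas. Lemma 2.3 is the rank argument of Bodlaender, Cygan, Kratsch and Nederlof [8]. We use the container method of Balogh, Morris and Samotij [9] and of Saxton and Thomason [10], in the form given by Nenadov and Pham [11]. Deriving its hypothesis from an extremal bound by sampling is in the spirit of [12]. Our extremal bound concerns edge-ordered graphs [13], and one of its steps is an entropy version of Janzer's method for finding cycles without conflicts [14]. Zhong [15] has used short cycles to find improving $k$-opt moves.

## II. A Lower Bound for Transformations to a Single ATSP

**Theorem 2.1:** For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $1\le m\le n/4$, every exact monotone affine transformation of the non-metric or the no-idle variant has size
$$N\ge c_\varepsilon\, n\min\{m,\,n^{1/2-\varepsilon}\}.$$

The proof counts sets of arcs from optimal tours, with each arc colored by a salesman. There must be many such sets. However, once their tails and heads are known, optimality leaves few possibilities. Hence there must be many choices of tails and heads.

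We may assume that $\varepsilon<1/2$, that $n$ is large in terms of $\varepsilon$, and that $N\le n^{3/2-\varepsilon}$. Implied constants depend only on $\varepsilon$, and logarithms are natural. Put
$$\ell=\lfloor n/(2m)\rfloor\ge2,\qquad a=m\ell,\qquad\text{so that } n/4\le a\le n/2.$$
For a tour $T$, let $z(T)=\sum_{f\in T}A_f\in\mathbb R^E$. Let $\chi^F$ be the incidence vector of $F$. An arc $f$ is *pure* if $A_{f,e}>0$ for exactly one $e$, which we call its edge.

**Lemma 2.1:** There are arc weights, with distinct sets of arcs having distinct total weights, and a tour $T_F$ for each full solution $F$, such that:

1) $z(T_F)=\chi^F$.
2) If $S\subseteq T_F$ consists of pure arcs whose edges lie on pairwise different cycles of $F$, then $T_F$ is the lightest tour containing $T_F\setminus S$.

*Proof:* In the no-idle variant, let $C^\circ\equiv2$. In the non-metric variant, fix any $0<\eta<1$, and let $C^\circ$ be $2+\eta$ between targets and $1$ elsewhere. A solution with $k$ cycles then costs $(2+\eta)n-\eta k$. In both variants, the optimal solutions at $C^\circ$ are exactly the full ones, and the transformation is exact in a neighborhood of $C^\circ$ in $\mathbb R^E$.

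Comparing directional derivatives of the two optimal values at $C^\circ$ gives
$$\operatorname{conv}\{z(T):T\text{ optimal at }C^\circ\}=\operatorname{conv}\{\chi^F:F\text{ full}\}. \tag{3}$$
Each $\chi^F$ is a vertex of this polytope, so it equals $z(T)$ for some optimal $T$. Obtain the weights by perturbing the arc costs at $C^\circ$ generically, and so slightly that cheaper tours remain lighter. Let $T_F$ be the lightest optimal tour with $z(T_F)=\chi^F$.

Suppose that a lighter tour $T$ contains $T_F\setminus S$. Then $T$ is optimal, so by (3), $z(T)$ is a convex combination of vectors $\chi^{F'}$ with $F'$ full. Since $A\ge0$, we have $z(T)_e\ge1$ for every $e\in F$ other than the edges of the arcs in $S$. Every $F'$ in the combination therefore contains all of $F$ except at most one edge per cycle.

What remains of each cycle connects its depot to all its targets. So $F'$ assigns the targets to the same depots as $F$, and the missing edges are forced. Thus $F'=F$ and $z(T)=\chi^F$, contradicting the choice of $T_F$. ■

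Color each pure arc of $T_F$ by the salesman who uses its edge in $F$. A *record* is a set of colored pure arcs taken from some $T_F$, with at most $\ell$ arcs of each color. The solution $F$ is not part of the record.

**Lemma 2.2:** There are at least $2^{-O(n)}(am)^a$ records. Also, $N\ge a/2$.

*Proof:* Fix the number of targets of each salesman, at least $2\ell$ each. Fill these places in uniformly random order to obtain $F$. For each salesman and each $j\le\ell$, mark with his color the edge from his $(2j-1)$th target to his $2j$th. The resulting *pattern* of colored edges is uniform over a set of size
$$\frac{n!}{(n-2a)!\,(\ell!)^m}\ge\frac{(2a)!}{\ell^a}\ge(am/2)^a.$$

For $j\in\{2,3\}$, any $j$ given edges lie in $F$ with probability $O(n^{-j})$. Indeed, after being cut at the depots, they must form disjoint paths. No path has a depot at both ends, because each cycle has at least five edges. If $t$ of the paths avoid the depots, the edges involve $j+t$ targets. These have at most $n^t$ placements, each of probability $O(n^{-j-t})$.

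Say that an arc $f$ *spoils* $e$ if the support of $A_f$ contains $e$, has at least two elements, and is contained in $F$. Since $|F|\le2n$, the preceding estimate shows that each arc spoils $O(n^{-2})$ edges in expectation. The expected number of spoiled edges is thus $O(N^2/n^2)=O(n^{1-2\varepsilon})$. Hence at least half of the patterns arise from some $F$ with at most $n^{1-\varepsilon}$ spoiled edges.

For such an $F$, every unspoiled marked edge is the edge of a pure arc of $T_F$, by Lemma 2.1(1). Choosing one arc for each gives a record with at least $a/2$ arcs, so $N\ge a/2$. The pattern is determined by this record and the list of its spoiled colored edges. There are $2^{o(n)}$ such lists. ■

We now bound the number of records from above. Fix the set $X$ of their tails and the set $Y$ of their heads, with $|X|=|Y|\le a$. Treat $X$ and $Y$ as disjoint, so that the arcs from $X$ to $Y$ form a bipartite graph on at most $n$ vertices.

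An *item* consists of such an arc, a color, and a number $t\in\{1,\dots,a\}$. There are at most $n^4$ items. Order them by $t$, breaking ties by a fixed rule.

Let $Z$ be a set of items whose arcs $x_1y_1,\dots,x_ky_k$, listed in this order, are vertex-disjoint. The *links* of $Z$ are the pairs $y_1x_2,\ y_2x_3,\ \dots,\ y_kx_1$. Call $Z$ *improvable* if its colors are distinct and some lighter matching of the same vertices forms a single cycle with the links. A set of items is *stable* if it has no improvable subset.

Turn each record into a set of items by numbering its arcs along one tour $T_F$ from which it arises. The links of a subset $S$ then stand for the paths of $T_F\setminus S$. By Lemma 2.1(2), **every record is stable**.

**Lemma 2.3:** On given sets of $k$ tails and $k$ heads, at most $4^k$ perfect matchings occur with distinct colors inside records.

*Proof:* Assume $k\ge1$. List these matchings as $M_1,M_2,\dots$ by increasing weight, and let $L_i$ be the links of one such occurrence of $M_i$. Then $M_j\cup L_i$ is a single cycle for $j=i$, but not for $j<i$. The 0/1 matrix recording which unions are single cycles therefore has full rank over $GF(2)$.

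Count the vertex sets that contain a fixed vertex and are unions both of pairs of $M_j$ and of pairs of $L_i$. If $M_j\cup L_i$ has $t$ cycles, there are $2^{t-1}$ such sets. Modulo 2, this is the matrix entry. So the matrix factors through a space indexed by vertex sets, and its rank is at most $4^k$. ■

Lemma 2.3 restricts the arcs of a record but not their colors, and using it alone would lose a factor $\sqrt m$. The next proposition controls the colors.

**Proposition 2.1:** For every $0<\delta<1$ there are integers $h,L$ such that the following holds for large $n$. Let $G$ be a subgraph of the bipartite graph with more than $n^\delta$ times as many arcs as vertices. Suppose each arc of $G$ is given $L$ of its items, with distinct colors. Then some set of at most $h$ given items is improvable.

*Proof:* Fix a prime $p>\max\{3,2/\delta\}$, and put
$$\gamma=\frac{\delta}{40p},\qquad B=\lceil n^\gamma\rceil,\qquad J=\lceil8/\gamma\rceil,\qquad h=16\cdot3^J,\qquad L=(2p-1)h.$$
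Split the items of each arc, in order, into $2p-1$ blocks of $h$ items. The *range* of a block is the smallest interval of the item order that contains it.

We will find a cycle of length at most $2h$ in $G$ and choose a block on each of its arcs. Whichever items are taken from these blocks, each of the two perfect matchings of the cycle will form a single cycle with the links of the other. This suffices: the items can be chosen greedily with distinct colors in each matching, and the heavier matching is then improvable.

*Step 1: Separated blocks.* The *density* of a graph is the largest ratio of arcs to vertices among its subgraphs. Put $G_0=G$. For $j=1,\dots,p-1$, look for a point $\theta_j$ of the order with this property: the arcs of $G_{j-1}$ whose block $2j$ has $\theta_j$ in its range form a graph $G_j$ of density at least $B^{-16}$ times that of $G_{j-1}$. Note that $n^\delta B^{-16p}\ge n^{\delta/2}$.

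Suppose all these points exist. A graph with $v$ vertices and more than $100p\,v^{1+1/p}$ edges contains a cycle of length $2p$ [16]. So $G_{p-1}$ contains one, with matchings $M=\{x_iy_i\}$ and $M'=\{x_iy_{i-1}\}$, where indices are taken modulo $p$. The points $\theta_j$ separate the odd blocks of all its arcs. Give both arcs at $x_{2j}$ their block $2j+1$, for $j=0,\dots,p-1$.

In either matching, the arc at $x_i$ is now followed in cyclic order by the arc at $x_{i+2}$. An arc of $M'$ and a link of $M$ lead from $x_i$ to $x_{i+1}$. An arc of $M$ and a link of $M'$ lead from $x_i$ to $x_{i+3}$. Both unions are single cycles, as required.

Otherwise some $\theta_j$ does not exist. Pass to a densest subgraph of $G_{j-1}$, and use block $2j$ on every arc. This graph has $v$ vertices and $g=\Delta B^{16}v$ arcs, for some $\Delta\ge1$. Each arc now has one range, and
$$\text{the arcs whose ranges contain any given point have density less than }\Delta. \tag{4}$$
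The remaining steps treat this case.

*Step 2: Windows.* Put $q=B^7$. We construct disjoint intervals $W$, called *windows*, each containing four disjoint intervals $W^1<W^2<W^3<W^4$, called its *parts*. We also construct a set $\mathcal P$ of pairs $(y,W)$, with $y$ a head. For each $(y,W)\in\mathcal P$ and each $i$, we *keep* exactly $q$ arcs at $y$ with ranges inside $W^i$. The construction will satisfy
$$|\mathcal P|=\Omega(B^2v),\qquad \#\{(x,W^i):\text{the tail }x\text{ has a kept arc in }W^i\}\le B^8v. \tag{5}$$

Arrange the items, in order, among the leaves of a $B$-ary tree of depth $d=\lceil4/\gamma\rceil$. Its nodes are intervals, and its root has level 0. A *cell* is a pair consisting of a vertex and a node. It *holds* the arcs at that vertex whose ranges start in that node.

Put $Q=\Delta B^9$, so that $g/Q=B^7v$. For each arc, consider the first level at which one of its two cells holds fewer than $Q$ arcs. This level exists, because a leaf cell holds at most one arc. It is 0 for at most $vQ\le g/2$ arcs. So some set $E'$ of at least $g/(4d)$ arcs has the same first level $k\ge1$, with the small cell on the same side.

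We may take this side to be the heads. The construction treats the two sides alike, and its outcome survives reversing the order. Moreover, interchanging the sides and reversing the order leaves all links unchanged.

On each side, at most $g/Q$ cells of level $k-1$ hold an arc of $E'$. Hence at most $B^8v$ cells per side do so at any one level up to $k$. We discard arcs of $E'$ twice:

- First discard those whose range leaves the level $k$ node in which it starts. Such a range contains the last point of the node. By (4), at most $2\Delta B^8v=2g/B^8$ arcs are lost.
- Then discard those in level $k$ head cells with fewer than $q$ remaining arcs. At most $qB^8v\le g/B$ arcs are lost.

At least $g/(8d)$ arcs remain. So at least $B^7v/(8d)$ head cells of level $k$ survive.

For each head $y$, take the subtree formed by the nodes of its surviving cells and their ancestors. Call a node *branching* if it has at least four children in this subtree. If there are $b$ branching nodes, the subtree has at most $3^d(1+Bb)$ leaves, as one sees by cutting below them. Summing over heads gives $\Omega(B^6v)$ pairs $(y,W)$ with $W$ branching for $y$.

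At least a fraction $1/(dB^4)$ of these pairs agree on the level of $W$ and on the indices of four such children. Let these pairs form $\mathcal P$, and let the four children be the parts. For each pair and part, keep $q$ remaining arcs from a surviving cell of $y$ within that part. The parts have a common level, at most $k$, so (5) holds.

*Step 3: A cycle through distinct windows.* A random *unit* is the following walk of length eight from a head $y$. Choose uniformly a window $W$ with $(y,W)\in\mathcal P$, and one of the two orders $(2,4,1,3)$ and $(3,1,4,2)$. For each $i$ in that order, follow a uniform kept arc in $W^i$ to a tail, and then a uniform kept arc in $W^i$ to a head. The window and the order are part of the unit.

Choose the start so that $(y,W)$ is uniform on $\mathcal P$. A given unit then has probability $(2|\mathcal P|q^4d_1d_2d_3d_4)^{-1}$, where the $d_i$ are the degrees of its tails in their parts. This is unchanged by reversing the unit. Successive units therefore form a stationary, reversible chain. Given the order, each traversed arc is uniform among the $q|\mathcal P|$ kept arcs with its part index.

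Each choice of a window, tail or head is uniform over some number $D$ of options, and
$$\mathbb E[1/D]=O(1/B). \tag{6}$$
Indeed, the three expectations are at most $v/|\mathcal P|$, $1/q$ and $B^8v/(q|\mathcal P|)$, respectively.

Let the unit $U_i$ lead from $y_{i-1}$ to $y_i$. The conditional entropies $H_j=H(y_j\mid y_0)$ are nondecreasing and lie in $[0,\log n]$. The intervals $[r-1,2r]$ for $r=3,9,\dots,3^J$ are disjoint. So one of these $r$ satisfies
$$H_{2r}-H_{r-1}\le(\log n)/J. \tag{7}$$

Let $\omega=(U_1,\dots,U_{2r})$, and let $\Gamma$ be $U_1$ without its last vertex $y_1$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $(\Gamma,y_{2r})$. By (6), with probability $1-o(1)$ neither walk repeats a vertex or uses one window for two units. Collisions between the two walks are covered by the following events:

- $\mathcal E_1$: the vertex $y_1$ occurs in $\omega'$.
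- $\mathcal E_i$ for $2\le i\le r$: the window of $U_i$, or one of its last eight vertices, occurs in $\omega'$.
- $\mathcal E_i$ for $r<i\le2r$: the window of $U_i$, or one of its first eight vertices, occurs in $\omega'$.

Data processing and the Markov property bound the corresponding mutual informations:
$$\begin{aligned}
I_1&:=I(y_1;\omega'\mid\Gamma)\le I(y_1;y_{2r}\mid\Gamma)\le H_{2r}-H_{2r-1},\\
I_i&:=I(U_i;\omega'\mid y_{i-1})\le I(U_i;y_{2r}\mid y_{i-1})=H_{2r-i+1}-H_{2r-i}&&(2\le i\le r),\\
I_i&:=I(U_i;\omega'\mid y_i)\le I(U_i;\Gamma\mid y_i)\le I(U_i;y_1\mid y_i)=H_{i-1}-H_{i-2}&&(r<i\le2r).
\end{aligned}$$
By (7), $\sum_iI_i\le2(\log n)/J$.

If the two variables in $I_i$ were conditionally independent, $\mathcal E_i$ would have probability $O(1/B)\le n^{-\gamma/2}$. This follows from (6), applied to the reversed unit when $i>r$. Data processing for relative entropy now gives
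$$\Pr(\mathcal E_i)\cdot\tfrac\gamma2\log n\le I_i+\log2.$$
Hence $\sum_i\Pr(\mathcal E_i)\le4/(\gamma J)+o(1)\le\frac12+o(1)$.

Take an outcome with no repetition and no collision. Let $x$ be the last tail of $\Gamma$. The two walks from $x$ to $y_{2r}$ form a cycle of length less than $2h$. It consists of $4r-2$ units in distinct windows, together with two arcs at $x$ that lie in one further window.

*Step 4: The exchange creates no subtour.* Let $M$ be either perfect matching of this cycle, and $M'$ the other. Orient the cycle so that the arcs of $M'$ go from tail to head. Each unit still has one of the two allowed orders, since these are reverses of each other.

Within a unit, write $x^iy^i$ for the arc of $M$ in part $i$, and $y^*$ for the last head. The links of $M$ inside this window are $y^1x^2$, $y^2x^3$ and $y^3x^4$. With the four arcs of $M'$, they form two paths:

| Order | First path | Second path |
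|---|---|---|
| $(2,4,1,3)$ | $x^1\,y^3\,x^4\,y^1\,x^2\,y^4$ | $y^2\,x^3\,y^*$ |
| $(3,1,4,2)$ | $x^1\,y^4$ | $y^3\,x^4\,y^2\,x^3\,y^1\,x^2\,y^*$ |

In both cases the two paths cover the unit. The first joins the link entering the window to the link leaving it. The second joins the first head of the unit to its last head.

Now start at $x$ and follow its arc in $M'$. The second paths lead through all the units to the partner of $x$ in $M$. From there, the links between windows and the first paths lead through all other windows in cyclic order, and back to $x$. Thus $M'$ and the links of $M$ form a single cycle. ■

Fix $h$ and $L$ for $\delta=\varepsilon/4$. An arc is *rich* in a set of items if it appears there with at least $L$ colors. We use the following known result.

**Container lemma** [11, Lemma 2.1]: For all $h,K$ there is $\beta>0$ with the following property. Let $0<\tau\le1$, and let $\nu$ be a probability measure on the nonempty subsets of size at most $h$ of a finite set $\mathcal U$. Suppose that
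$$\nu\{Z:Z\supseteq Z_0\}\le K\tau^{|Z_0|-1}/|\mathcal U|\quad\text{for every nonempty }Z_0.$$
Then every $\mathcal I\subseteq\mathcal U$ containing no member of the support of $\nu$ has a subset $S$ with $|S|\le h\tau|\mathcal U|$ and $\mathcal I\subseteq S\cup\mathcal U_S$. Here $\mathcal U_S$ is determined by $S$, and $|\mathcal U_S|\le(1-\beta)|\mathcal U|$.

**Lemma 2.4:** There are $2^{o(n)}$ sets of items, each with fewer than $n^{1+\varepsilon}$ rich arcs, such that every stable set lies in one of them.

*Proof:* We start from the set of all items and shrink it in rounds. Suppose the current set $\mathcal K$ has $R\ge n^{1+\varepsilon}$ rich arcs. Define a distribution $\mu$ by choosing uniformly a rich arc, then one of its colors in $\mathcal K$, and then an item of $\mathcal K$ with that arc and color. Put
$$\rho=2n^{1+\delta}/R\le1,\qquad s=\rho^2R\le4n^{1-\varepsilon/2}.$$

Sample each vertex independently with probability $\rho$. For each rich arc with both ends sampled, independently choose $L$ of its colors uniformly, and a uniform item of $\mathcal K$ for each. While Proposition 2.1 applies, extract an improvable set of size at most $h$ and remove its arcs from the sample. The expected number of extracted sets is at least $(\rho^2R-\rho n^{1+\delta})/h=s/(2h)$.

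Let $\nu(Z)$ be proportional to the probability that $Z$ is extracted. An item $u$ is sampled with probability $Ls\mu(u)$, and items on vertex-disjoint arcs are sampled independently. The extracted sets are disjoint, so for every nonempty $Z_0$,
$$\nu\{Z:Z\supseteq Z_0\}\le2hL^hs^{|Z_0|-1}\prod_{u\in Z_0}\mu(u). \tag{8}$$

Every nonzero $\mu(u)$ is at least $n^{-4}$. Form $\mathcal U$ by taking $\lceil n^4\mu(u)\rceil\le2n^4\mu(u)$ copies of each $u$, so that $n^4\le|\mathcal U|\le2n^4$. Lift $\nu$ by choosing copies uniformly and independently. By (8), the container lemma applies with $\tau=s/n^4$ and $K=4hL^h$.

Given a stable subset of $\mathcal K$, apply the lemma to all copies of its items. Delete from $\mathcal K$ every item with a copy outside $S\cup\mathcal U_S$. The stable set survives. Since $|S|\le2hs$, at least $\beta n^4/2$ copies lie outside, and so the deleted items have $\mu$-measure at least $\beta/4$. The round has $\exp(O(n^{1-\varepsilon/2}\log n))$ possible outcomes, one for each $S$.

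It remains to bound the number of rounds. Let $n_{f,c}$ count the items of $\mathcal K$ with arc $f$ and color $c$, and put
$$\sigma_f=\sum_{c:\,n_{f,c}>0}(1+\log n_{f,c}),\qquad\Phi=\sum_{f\text{ rich}}(1+\log\sigma_f)=O(R\log n).$$
Deleting some fraction of the $n_{f,c}$ items lowers their term in $\sigma_f$ by at least that fraction. Let $\phi_f$ be the $\mu$-probability of deletion given the arc $f$. Then $\sigma_f$ falls by at least $\sigma_f\phi_f/(1+\log n)$. So the term of $f$ in $\Phi$ falls by at least $\phi_f/(1+\log n)$, whether or not $f$ stays rich.

Since $\sum_f\phi_f\ge\beta R/4$, each round multiplies $\Phi$ by at most $1-\Omega(1/\log^2n)$. Initially $\Phi=O(n^2\log n)$, and $\Phi\ge1$ while a rich arc remains. There are therefore $O(\log^3n)$ rounds, and $\exp(O(n^{1-\varepsilon/2}\log^4n))$ final sets. ■

**Lemma 2.5:** At most $2^{O(n)}\max\{\ell,mn^\varepsilon\}^a$ records have tail set $X$ and head set $Y$.

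*Proof:* Fix a set $\mathcal K$ from Lemma 2.4, and count the records inside it that use exactly $j$ of its rich arcs. These arcs and their colors can be chosen in at most $(mn^{1+\varepsilon})^j/j!\le3^n(mn^\varepsilon)^j$ ways. The other $k=|X|-j$ arcs match the remaining tails to the remaining heads.

We count the possible uncolored matchings on these $2k$ vertices. Each inherits a coloring from some record, with $k_c\le\ell$ arcs of color $c$. Distribute its arcs among $\ell$ numbered boxes so that no box repeats a color. The number of ways to do this is
$$\prod_c\frac{\ell!}{(\ell-k_c)!}\ge(\ell/3)^k.$$
Conversely, a matching with such a distribution is determined by the box of each vertex and the matching inside each box. By Lemma 2.3, there are at most $\ell^{2k}4^k$ choices. So there are at most $(12\ell)^k$ matchings.

Each has at most $L^k$ colorings in $\mathcal K$, because its arcs are not rich. Summing over $j$ and $\mathcal K$ proves the lemma. ■

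*Proof of Theorem 2.1:* Since $2N\ge a$, there are at most $(6N/a)^{2a}$ choices of $(X,Y)$. Lemmas 2.2 and 2.5 give
$$(am)^a\le2^{O(n)}(N/a)^{2a}\max\{a/m,\ mn^\varepsilon\}^a.$$
Taking $a$th roots and using $a\ge n/4$ yields $(N/n)^2=\Omega(\min\{m^2,n^{1-\varepsilon}\})$. The theorem follows. ■

## III. Sharpness of the Bound

Noon and Bean [6] consider a digraph whose vertices are partitioned into clusters, in which some cycle visits each cluster exactly once. They convert the search for a cheapest such cycle into an ATSP on the same vertices. Each new arc cost is a constant, or an old arc cost plus a constant, and the optimal values differ by a constant. For bounded costs, this step preserves the form (1).

**Proposition 3.1:** For either variant and $m\le n$, we have $N^*(n,m)\le m(n+2)$ and $N^*(n,m)=O(n^{3/2}\log n)$.

*Proof:* The first construction follows [5]. Give salesman $i$ a start $V_i$, an end $V_i'$ and a copy of each target, joined with the original costs. Add zero cost arcs $(V_i',V_{i+1})$ cyclically, and also $(V_i,V_i')$ if salesmen may stay idle. The copies of each target form a cluster, and every other vertex forms its own. Cycles visiting each cluster once correspond to solutions of the same cost.

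For the second construction, name the original vertices by distinct pairs $(i,j)$ with $i,j\le\lceil\sqrt{n+m}\rceil$. Describe the successor $(i,j)$ of each vertex $u$ by setting exactly one Boolean variable $\alpha_{u,i}$ and exactly one variable $\alpha'_{u,j}$. An idle depot is its own successor, at cost zero. Further variables give each vertex a depot label and an integer position, in binary.

The successors form a solution exactly when, for some labels and positions:

- the successor map is a permutation that preserves labels;
- each depot carries its own label;
- the position increases on every step into a target;
- in the no-idle variant, no depot is its own successor.

A circuit with bounded fan-in and fan-out checks this with $O(n^{3/2}\log n)$ gates. It converts the successors to binary, and then sorts the vertices by successor with a sorting network [17], which takes $O(n\log^3n)$ gates.

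Treat the variables as gates without inputs. Create a cluster for each gate, and two clusters $w^0,w^1$ for each wire $w$. For each row of a gate's truth table, create a directed path of zero cost, allowing only accepting rows at the output gate. The path has one vertex in the gate's cluster, one in $w^b$ for each outgoing wire of value $b$, and one in $w^{1-b}$ for each incoming wire of value $b$. Sets of paths meeting every cluster exactly once correspond to accepting computations.

Join the end of each path to the start of every other path at zero cost, with one exception. The path that sets $\alpha_{u,i}$ to true leads only to the paths that set some $\alpha'_{u,j}$ to true, where $(i,j)$ names a vertex. This arc has the cost of traveling from $u$ to $(i,j)$. The paths of any accepting computation can be joined into a cycle, and every cycle visiting each cluster once costs the same as the solution it describes.

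Applying [6] to the two constructions completes the proof. ■

Theorem 2.1 and Proposition 3.1 together give (2).

## IV. Conclusions

Among exact monotone affine transformations, the additive overhead achieved in [1] depends on both of its assumptions. If either is dropped, $\Theta(nm)$ vertices are necessary and sufficient for $m\le n^{1/2-\varepsilon}$, and $n^{3/2\pm o(1)}$ for $\sqrt n\le m\le n/4$. The proof uses exactness only near the cost function $C^\circ$ of Lemma 2.1. Since $\eta$ there is arbitrary, the lower bound already applies when the triangle inequality may fail by a factor arbitrarily close to 1.

The constant $c_\varepsilon$ is very small, so the result is asymptotic. A factor $n^{o(1)}$ remains undetermined when $m\ge n^{1/2-o(1)}$. The proof does not cover negative coefficients in (1), or transformations whose structure depends on the costs.
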